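# Subtraction-Free Doubling for M-Matrix Riccati Equations: Entrywise Mixed Stability and a Balanced Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let the coefficients of a nonsymmetric algebraic Riccati equation form a nonsingular or irreducible singular $M$-matrix $K$ of order $N$, given by a triplet representation. We prove that the subtraction-free form of the structure-preserving doubling algorithm, with Cayley parameter at least $3\max_i K_{ii}$, is entrywise stable in the mixed forward-backward sense. After $k\ge1$ steps with unit roundoff $u$, the computed iterate is close to the exact iterate for a matrix whose rows are those of $K$ multiplied by $1+O(N^4ku)$. The relative difference in each entry is $O(N^9k^2u)$ times a factor that grows only logarithmically as the normalized entry becomes small. This holds whenever $N^9k^2u$ is small and there is no underflow or overflow. No spectral gap enters, and the critical case is included. The proof rests on a perturbation theorem: up to factors of the same kind, all entrywise ill-conditioning of the equation comes from row scalings. We also give a balanced doubling algorithm that attains such a forward bound for $K$ itself. It needs a vector $w>0$ with $w^TK\ge0$ for which $w^TK$ and signed sums of the $w_i$ are available accurately.

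**Keywords:** nonsymmetric algebraic Riccati equation, $M$-matrix, doubling algorithm, entrywise perturbation, mixed stability.

**AMS(MOS) Subject Classifications:** 15A24, 65F45, 65G50, 60J22.

## 1 Introduction

This paper concerns the effect of rounding errors on the structure-preserving doubling algorithm (SDA) for the minimal nonnegative solution $X=X(K)\in\mathbb R^{m\times n}$ of the nonsymmetric algebraic Riccati equation (NARE)

$$XCX-XD-AX+B=0,\qquad K=\begin{pmatrix}D&-C\\-B&A\end{pmatrix}. \tag{1.1}$$

Throughout, $K$ is a nonsingular or an irreducible singular $M$-matrix of order $N=m+n$, so that $X$ exists [2].

Guo, Lin and Xu [1] introduced the SDA for (1.1) and proved monotone quadratic convergence for nonsingular $K$. Convergence in the singular and critical cases was established in [3, 4]. Xue, Xu and Li [8] gave an entrywise perturbation theory. Nguyen and Poloni [9] and Xue and Li [10] removed cancellation from the iteration by means of the Grassmann–Taksar–Heyman (GTH) elimination [5, 7]; see [11] for current software.

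For linear problems, GTH elimination is known to be accurate in every entry, whatever the data [6, 7]. Much less is known for doubling. The bound in [9, Theorem 4.4] is of first order in the unit roundoff and assumes positive recurrence. It contains a factor $(1-\varrho)^{-1}$, where $\varrho$ is the convergence factor, and so it blows up for stiff and for nearly critical equations. The recent analysis [12] of the $M$-matrix square root treats a single step. We are not aware of a backward or mixed stability theorem for the whole iteration.

We prove three results. Each involves the logarithmic factor $\lambda$ defined in (1.3) below, and none involves a spectral gap or a condition number.

1. Up to a small entrywise change in $X$, every small relative perturbation of a triplet representation of $K$ has the same effect as a small scaling of the rows of $K$ (Theorem 3.2 and Corollary 3.1).
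2. The same is true of all the rounding errors of the subtraction-free SDA taken together (Theorem 4.1). No higher-order terms are neglected.
3. If the vector $w$ in (1.2) is known accurately, a balancing step removes the row scaling as well (Theorem 5.1). The resulting algorithm is accurate even when the equation is arbitrarily ill-conditioned with respect to its triplet representation.

Several ingredients have precedents. We view doubling as a composition of layers, as in [17, 18]. The quadratic estimate in Theorem 3.1 is of the type used for Eulerian Laplacians in [13]. Sector estimates from cycle decompositions appear in [14], and entropy increments are used to control harmonic functions in [15]. The main new steps are an entrywise estimate for perturbations with fixed row and column sums, and a reflection argument which shows that one row scaling serves all doubling steps at once.

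Inequalities between matrices are entrywise, and $e=(1,\dots,1)^T$. A triplet representation consists of the off-diagonal entries of $K$, a vector $v>0$, and $Kv\ge0$. After a diagonal similarity we may take $v=e$. We fix any vector $w$ such that

$$w>0,\qquad Ke\ge0,\qquad w^TK\ge0. \tag{1.2}$$

Such a vector exists under our assumption on $K$.

For nonnegative arrays with the same zero pattern, $d(U,V)$ denotes the largest value of $|\log(U_{il}/V_{il})|$ over the nonzero entries. For a nonzero entry of a nonnegative matrix $P$, put

$$\lambda_{il}(P)=\log\frac{\sqrt{w_l/w_i}}{P_{il}}. \tag{1.3}$$

The rows of $X$ are numbered $n+1,\dots,N$ and its columns $1,\dots,n$. All values of $\lambda$ used below are nonnegative. We write $P\approx_\eta P'$, relative to $w$, if the zero patterns agree and

$$e^{-\eta}\lambda_{il}(P)\le\lambda_{il}(P')\le e^{\eta}\lambda_{il}(P).$$

This implies

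$$|\log(P'_{il}/P_{il})|\le(e^\eta-1)\min\{\lambda_{il}(P),\lambda_{il}(P')\}. \tag{1.4}$$

If $P_{il},w_i,w_l$ lie in the normalized range of IEEE double precision, then $\lambda_{il}<1500$.

We use the standard floating-point model with unit roundoff $u$ and without underflow or overflow. Constants in $O(\cdot)$ are absolute.

Section 2 describes doubling in terms of flows. Section 3 contains the perturbation theory, and Section 4 the stability theorem. The balanced algorithm is treated in Section 5, and an example follows in Section 6.

## 2 Doubling of flows and some basic results

A *flow with margins* $w$ is a nonnegative matrix $W=(W_{il})_{i,l=0}^N$ such that $W_{00}=0$ and

$$W_{ii}>0,\qquad \sum_{l=0}^NW_{il}=\sum_{l=0}^NW_{li}=w_i\qquad(1\le i\le N).$$

The index $0$ is called the *ground*. The sums of row $0$ and column $0$ are then equal. The *transition array* of $W$ is $P_{il}=W_{il}/w_i$, for $i\ge1$ and $l\ge0$. In matrix formulas, and in the relation $\approx$, the letter $P$ denotes its square part

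$$P=\begin{pmatrix}E&G\\H&F\end{pmatrix},\qquad E\in\mathbb R^{n\times n}.$$

Let $\gamma\ge2\max_iK_{ii}$ and $P=(\gamma I+K)^{-1}(\gamma I-K)\ge0$. Then

$$e-Pe=\gamma^{-1}(I+P)Ke\ge0,\qquad w^T-w^TP=\gamma^{-1}w^TK(I+P)\ge0, \tag{2.1}$$

and $P_{ii}\ge2\gamma/(\gamma+K_{ii})-1\ge1/3$. Thus $P$ determines a flow with margins $w$, which we denote by $W(K,w)$.

We next stack $M$ copies of a flow $W$. The nodes of the stack are $(y,i)$, where $0\le y\le M$ and $1\le i\le N$. For $1\le y\le M$, layer $y$ has

- inputs $(y,i)$ for $i\le n$, and $(y-1,i)$ for $i>n$;
- outputs $(y-1,l)$ for $l\le n$, and $(y,l)$ for $l>n$.

A particle at input $i$ moves to output $l$ of the same layer with probability $P_{il}$, and is absorbed by the ground with probability $P_{i0}$. Each interior node is an output of one layer and an input of another. The remaining nodes are the $N$ inputs and $N$ outputs of the stack. Since $P_{ii}>0$, the particle eventually reaches an output of the stack or the ground.

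Put mass $w_a$ at input $a$ of the stack, and let $W^{[M]}_{ab}$ be the part that ends at $b$. To define row $0$, put mass $W_{0l}$ at output $l$ of every layer and record what reaches the outputs of the stack. When all these masses are present, the balance equations show that the total mass through node $(y,l)$ is $w_l$. Hence $W^{[M]}$ is again a flow with margins $w$.

The *doubling transformation* is $\mathcal DW=W^{[2]}$, so that $\mathcal D^kW=W^{[2^k]}$. Summing over the reflections between two layers gives the blocks

$$\begin{aligned}
E_{k+1}&=E_k(I-G_kH_k)^{-1}E_k,& G_{k+1}&=G_k+E_k(I-G_kH_k)^{-1}G_kF_k,\\
F_{k+1}&=F_k(I-H_kG_k)^{-1}F_k,& H_{k+1}&=H_k+F_k(I-H_kG_k)^{-1}H_kE_k.
\end{aligned}$$

We also apply $\mathcal D$ to transition arrays, and write $P_k(K)$ for the array of $\mathcal D^kW(K,w)$. These are the iterates of [1], apart from a change of sign in both $E_0$ and $F_0$ that has no effect on later steps. In particular, $H_k$ increases to $X(K)$ [1, 3, 4].

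The first lemma is the forest argument of O'Cinneide [6].

**Lemma 2.1.** *(a) Let a Markov chain with at most $N$ transient nodes have transition probabilities proportional to given weights. Changing the weights by at most $\delta$ in the distance $d$ changes the absorption probabilities by at most $2N\delta$. In particular,*

$$d(\mathcal DW,\mathcal DW')\le(2N+1)\,d(W,W'). \tag{2.2}$$

*(b) Let $V\ge0$ be indexed by $0,\dots,N$, with each row sum equal to the corresponding column sum. If $d(V,V')\le\delta$, there are numbers $c_i>0$ with $|\log c_i|\le N\delta$ such that $(c_iV'_{il})$ has the same property.*

**Proof.** By the matrix-forest theorem [19, Chapter 6], an absorption probability is a quotient of two homogeneous polynomials in the weights. They have nonnegative coefficients and the same degree, which is at most $N$. Two layers have $N$ interior nodes, and each entry of $\mathcal DW$ is a sum of entries of $W$ multiplied by absorption probabilities. This proves (a).

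In (b), the graph of $V$ is a disjoint union of strongly connected components. Let $T_i(V)$ be the total weight of the spanning trees of the component of $i$ that are directed towards $i$. The matrix-tree theorem gives

$$\sum_iT_i(V')V'_{il}=T_l(V')\sum_pV'_{lp},$$

and shows that $T_i(V)$ is constant on each component. Take $c_i=T_i(V')/T_i(V)$. ∎

We call $w$, $Ke$, $w^TK$ and the moduli of the off-diagonal entries of $K$ the *data* of $(K,w)$.

**Lemma 2.2.** *Suppose that the data of $(K,w)$ and $(K',w')$ are at distance at most $\delta$, and that $\gamma\ge2\max_i\{K_{ii},K'_{ii}\}$. Then $d(W(K,w),W(K',w'))\le(2N+1)\delta$.*

**Proof.** The array $P_0(K)$ consists of the absorption probabilities of a chain with $N$ transient nodes. Its weights from node $i$ are

$$|K_{il}|\ \text{ to transient node } l\ne i,\qquad(\gamma I-K)_{il}\ \text{ to exit } l,\qquad2(Ke)_i\ \text{ to the ground}. \tag{2.3}$$

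Indeed, these weights sum to $\gamma+K_{ii}$. Each changes by at most $\delta$ in the distance $d$, because $K_{ii}$ is a sum of data and $t/(\gamma-t)\le1$ for $t\le\gamma/2$. Apply Lemma 2.1(a), and use (2.1) for row $0$. ∎

Let $\|x\|^2=\sum_iw_ix_i^2$. For $\alpha,\beta\in\mathbb R^N$, extended by $\alpha_0=\beta_0=0$, define

$$\mathcal E_W(\alpha,\beta)=\sum_{i,l=0}^NW_{il}(\alpha_i-\beta_l)^2=\|\alpha-P\beta\|^2+\|\beta\|^2-\|P\beta\|^2. \tag{2.4}$$

The *graph* of $W$ has $2N+1$ vertices, namely $N$ inputs, $N$ outputs and the ground. Each nonzero $W_{il}$ gives an edge from input $i$ to output $l$, where an index $0$ means the ground.

**Lemma 2.3.** *Let $z\in\mathbb R^N$ and $\vartheta\ge0$. There is a matrix $\Delta$ with $|\Delta|\le\vartheta W$, whose $i$th row and $i$th column both sum to $z_i$ for $1\le i\le N$, if and only if*

$$|z^T(\alpha-\beta)|\le\vartheta\,\mathcal E_W(\alpha,\beta)\qquad\text{for all }\alpha,\beta\in\{0,1\}^N.$$

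**Proof.** This is Gale's theorem [16]: supplies can be routed if and only if no set of vertices has a net supply exceeding the capacity of its cut. Give the edges capacity $\vartheta W_{il}$ in either direction. Place supply $z_i$ at input $i$, supply $-z_l$ at output $l$, and none at the ground. A set that avoids the ground has an indicator $(\alpha,\beta)$, net supply $z^T(\alpha-\beta)$, and cut capacity $\vartheta\mathcal E_W(\alpha,\beta)$. ∎

The next lemma shows that a perturbation which preserves the margins acts only through second-order differences.

**Lemma 2.4.** *Let $|\Delta|\le\vartheta W$, and let rows and columns $1,\dots,N$ of $\Delta$ sum to zero. For vectors $g,h$ with $g_0=h_0=0$, put*

$$\bar h_i=\frac1{w_i}\sum_lW_{il}h_l,\qquad\bar g_l=\frac1{w_l}\sum_iW_{il}g_i,\qquad\bar h_0=\bar g_0=0.$$

*Then*

$$\Big|\sum_{i,l}\Delta_{il}g_ih_l\Big|\le3N^2\vartheta\sum_{i,l}W_{il}\big[(h_l-\bar h_i)^2+(g_i-\bar g_l)^2\big]. \tag{2.5}$$

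*If $g,h\ge0$, then also*

$$\Big|\sum_{i,l}\Delta_{il}g_ih_l\Big|\le20N^2\vartheta\sum_{i,l}W_{il}\Big[g_i\big(\sqrt{h_l}-\sqrt{\bar h_i}\big)^2+h_l\big(\sqrt{g_i}-\sqrt{\bar g_l}\big)^2\Big]. \tag{2.6}$$

**Proof.** The matrix $\Delta$ is a circulation on the graph of $W$. It therefore decomposes as $\Delta=\sum_\chi\omega_\chi\chi$, where each $\chi$ is the signed indicator of a simple cycle, $\omega_\chi>0$, and $\sum_\chi\omega_\chi|\chi|=|\Delta|$. At each vertex of a cycle other than the ground, the two edges have opposite signs. Fix a cycle and put $s=\sum\chi_{il}g_ih_l$.

For (2.5), let $o_g$ and $o_h$ be the oscillations of $g_i$ and $h_l$ over the edges $(i,l)$ of the cycle. We have $\sum\chi_{il}g_i=\sum\chi_{il}h_l=0$. Also $\sum\chi_{il}=0$, unless the cycle contains both an edge $(0,l)$ and an edge $(i,0)$.

If $\sum\chi_{il}=0$, we may subtract constants from $g$ and $h$ without changing $s$. In the exceptional case, both $g$ and $h$ take the value $0$ on the cycle. In either case $|s|\le(2N+1)o_go_h$.

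Traverse the cycle, starting at the ground if it is present. Then $g$ changes only at outputs, and $h$ only at inputs. By the Cauchy–Schwarz inequality,

$$|s|\le\tfrac32N^2\Big[\sum_{\text{inputs}}(h_l-h_{l'})^2+\sum_{\text{outputs}}(g_i-g_{i'})^2\Big],$$

where $l,l'$ or $i,i'$ are the two neighbours on the cycle. At input $i$ use $(h_l-h_{l'})^2\le2(h_l-\bar h_i)^2+2(h_{l'}-\bar h_i)^2$, and do the same at outputs. Summing with weights $\omega_\chi$ gives (2.5).

For (2.6), attach the number $t=\sqrt{g_ih_l}$ to the edge $(i,l)$, and let $o=t_{\max}-t_{\min}$ on the cycle. We claim that $|s|\le5No^2$.

There are at most $N$ nonzero terms of each sign in $s$. If $t_{\min}\le o$, then $t_{\max}\le2o$ and the claim follows. Otherwise $0<t_{\max}<2t_{\min}$, and the cycle avoids the ground. Its positive edges and its negative edges are then two perfect matchings of the same vertices. Hence the numbers $t$ have the same geometric mean $\Gamma$ on both matchings. Moreover,

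$$0\le t^2-\Gamma^2-2\Gamma^2\log(t/\Gamma)\le(t-\Gamma)^2\,\frac{t+2\Gamma}{t}\le5o^2.$$

On summing over either matching the logarithms cancel, which proves the claim.

Finally, $o^2\le2N\sum(t-t')^2$, summed over the pairs of cycle edges that meet at a vertex other than the ground. At input $i$ we have $(t-t')^2=g_i(\sqrt{h_l}-\sqrt{h_{l'}})^2$, and similarly at outputs. Inserting $\sqrt{\bar h_i}$ and $\sqrt{\bar g_l}$ as before and summing over the cycles gives (2.6). ∎

## 3 Perturbation theory for NARE

The essential feature of the next theorem is that its bounds do not depend on the number of layers.

**Theorem 3.1.** *Let $W,W'$ be flows with the same margins $w$, and let $d(W,W')\le\delta$. For every $M\ge1$:*

*(i) the transition matrices of $W^{[M]}$ and $W'^{[M]}$ satisfy the relation $\approx_{80N^2\delta}$;*

*(ii) $e^{-24N^2\delta}\mathcal E_{W^{[M]}}\le\mathcal E_{W'^{[M]}}\le e^{24N^2\delta}\mathcal E_{W^{[M]}}$.*

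**Proof.** Put $\Delta=W'-W$, $W(t)=W+t\Delta$ and $U(t)=W(t)^{[M]}$ for $0\le t\le1$. Then $|\Delta|\le\vartheta(t)W(t)$, where

$$\vartheta(t)=\frac{e^\delta-1}{1+t(e^\delta-1)}+\frac{1-e^{-\delta}}{1-t(1-e^{-\delta})},\qquad\int_0^1\vartheta(t)\,dt=2\delta.$$

Prescribe values $\alpha$ on the inputs and $\beta$ on the outputs of the stack. Extend $\beta$ to a function $h$ on all nodes by requiring $h=\bar h$ on the inputs of every layer. Extend $\alpha$ to a function $g$ by requiring $g=\bar g$ on the outputs of every layer. The averages are those of Lemma 2.4 for $W(t)$.

Thus $h$ is the expected exit value, and $wg$ is the mass passing through a node when mass $w_a\alpha_a$ starts at each input $a$. Differentiating the sum over paths gives

$$\frac{d}{dt}\sum_{a,b\ge1}U_{ab}\alpha_a\beta_b=\sum_{\text{layers}}\sum_{i,l}\Delta_{il}g_ih_l. \tag{3.1}$$

(ii) In one layer, $\sum W_{il}(t)(h_l-\bar h_i)^2$ equals the sum of $wh^2$ over the outputs minus the same sum over the inputs. Over all layers this telescopes to $\|\beta\|^2-\|P\beta\|^2$, where $P$ is the transition matrix of $U$. By (2.4), it is at most $\mathcal E_U(\alpha,\beta)$. The same holds for $g$, by transposition.

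Since the margins are fixed, $\dot{\mathcal E}_U$ is $-2$ times (3.1). Hence (2.5) gives $|\dot{\mathcal E}_U|\le12N^2\vartheta\,\mathcal E_U$, and integration proves (ii).

(i) The zero pattern of $U(t)$ is constant. Let $U_{ab}>0$, and take for $\alpha,\beta$ the $a$th and $b$th unit vectors. Put $\psi(s)=s\log s$. The inequality $(\sqrt s-\sqrt r)^2\le s\log(s/r)-s+r$ gives

$$\sum_lW_{il}(t)\big(\sqrt{h_l}-\sqrt{\bar h_i}\big)^2\le\sum_lW_{il}(t)\big[\psi(h_l)-\psi(\bar h_i)\big].$$

Multiply by $g_i$ and sum over $i$. The right side becomes the sum of $wg\psi(h)$ over the outputs of the layer minus the same sum over its inputs. Over all layers this again telescopes.

On the outputs of the stack $\psi(h)=0$. On its inputs, $g$ vanishes except at $a$, where $g=1$ and $h=U_{ab}/w_a$. The total is therefore $U_{ab}\log(w_a/U_{ab})$. By transposition, the other sum in (2.6) totals at most $U_{ab}\log(w_b/U_{ab})$.

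With $\lambda=\log(\sqrt{w_aw_b}/U_{ab})\ge0$, which is the quantity (1.3), we obtain

$$|\dot\lambda|=\frac{|\dot U_{ab}|}{U_{ab}}\le40N^2\vartheta\,\lambda.$$

Integration proves (i). ∎

**Theorem 3.2.** *Let $K$ and $K'$ be nonsingular or irreducible singular $M$-matrices satisfying (1.2) with the same $w$. If their data are at distance at most $\delta$, then*

$$X(K')\approx_{200N^3\delta}X(K).$$

**Proof.** Choose $\gamma$ large enough for both matrices. Apply Lemma 2.2 and Theorem 3.1(i) with $M=2^k$, and let $k\to\infty$. Since $N\ge2$, we have $80N^2(2N+1)\le200N^3$. ∎

**Corollary 3.1.** *Let $K'$ be obtained by changing the off-diagonal entries of $K$ and the vector $Ke$ by at most $\delta$ in the distance $d$. There is a positive diagonal matrix $\Theta$ with $|\log\Theta_{ii}|\le N\delta$ such that, relative to $\Theta^{-1}w$,*

$$X(K')\approx_{200N^3(N+1)\delta}X(\Theta K).$$

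**Proof.** Define $V_{il}=w_i|K_{il}|$ for distinct $i,l\ge1$, $V_{i0}=w_i(Ke)_i$, $V_{0l}=(w^TK)_l$, and $V_{ii}=0$. Define $V'$ in the same way from $K'$, but keep row $0$ unchanged. Let $c_i$ be given by Lemma 2.1(b), and put $\Theta=\operatorname{diag}(1/c_1,\dots,1/c_N)$ and $w'=\Theta^{-1}w$. Then

$$w'^TK'=c_0\,w^TK,\qquad w'^T\Theta K=w^TK.$$

The data of $(K',w')$ and $(\Theta K,w')$ are thus at distance at most $(N+1)\delta$, and Theorem 3.2 applies. ∎

**Remark 3.1.** The logarithmic factor is necessary in Theorem 3.1. For $m=n=1$ and $B=C=0$ we have $E_k=((\gamma-D)/(\gamma+D))^{2^k}$. A relative change $\delta$ in $D$ changes $\log E_k$ by an amount comparable to $\delta|\log E_k|$. We do not know whether the factor is necessary for $X$.

## 4 Mixed stability of the SDA algorithm

In a weighted chain with weights $Z$, *eliminating* a node $p$ means replacing each remaining weight $Z_{il}$ by

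$$Z_{il}+\frac{Z_{ip}Z_{pl}}{\sum_{q\ne p}Z_{pq}}.$$

This is one GTH step. We analyse the following form of the algorithms in [9, 10]. It does not use $w$.

**Algorithm SDA.** Choose $\gamma\ge3\max_iK_{ii}$.

1. Form the chain (2.3), give each transient node a source joined to it with weight $1$, and eliminate the transient nodes. The result is the array of step $0$.
2. Given the array of step $j$, form two layers and eliminate their $N$ interior nodes. The result is the array of step $j+1$.

After each step, divide every row by its sum.

The only subtractions are the harmless $\gamma-K_{ii}$. One elimination commits relative errors $O(Nu)$ in the weights. By Lemma 2.1(a), these change the result of the step by $O(N^2u)$, and there are $N$ eliminations.

Let $\widehat P_j$ be the stored array of step $j$ with its rows normalized exactly. It differs from the stored array by $O(Nu)$ in the distance $d$. We have shown that

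$$d(\widehat P_0,P_0(K))\le\delta,\qquad d(\widehat P_{j+1},\mathcal D\widehat P_j)\le\delta, \tag{4.1}$$

with $\delta=O(N^3u)$. Only (4.1) is used below.

The difficulty is that rounding changes the margins at every step, whereas Theorem 3.1 requires them to be fixed. We shall show that every computed iterate can be adjusted slightly so that it has the margins of the last one.

Let $J=\operatorname{diag}(I_n,-I_m)$. Given values $a\in\mathbb R^N$ on the bottom face of a stack and $b\in\mathbb R^N$ on the top face, let $\alpha,\beta$ be the resulting input and output values. Then $\alpha-\beta=J(b-a)$, and we write $\mathcal E_W[a,b]=\mathcal E_W(\alpha,\beta)$. In particular,

$$\mathcal E_W[x,0]=\|x\|^2-2\sum_{i>n}\ \sum_{1\le l\le n}W_{il}x_ix_l\le2\|x\|^2.$$

Since doubling increases the block $H$, it follows that

$$\mathcal E_{\mathcal DW}[x,0]\le\mathcal E_W[x,0]\qquad\text{for }x\ge0. \tag{4.2}$$

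**Lemma 4.1.** *Let $\gamma\ge2\max_iK_{ii}$ and $W=\mathcal D^jW(K,w)$, where $j\ge0$. Then*

$$\mathcal E_W[a-b,0]\le25N^2\,\mathcal E_W[a,b]\qquad\text{for all }a,b\in\mathbb R^N.$$

**Proof.** For $j=0$, the bound $P_{ii}\ge1/3$ gives $\mathcal E_W[a,b]\ge\|a-b\|^2/3$, which suffices. Let $M=2^j$ be even. Put

$$\Omega=\operatorname{diag}(w),\qquad L=\gamma^{-1}\Omega K,\qquad|x|_L^2=x^TLx.$$

We first show that $|\cdot|_L$ is a seminorm and that

$$|y^TLx|\le(N+1)|x|_L|y|_L. \tag{4.3}$$

With $V$ as in the proof of Corollary 3.1 and $x_0=y_0=0$, we have $\gamma\,y^TLx=\sum V_{il}y_i(x_i-x_l)$. The matrix $V$ is a nonnegative combination of directed cycles of length $p\le N+1$. On one such cycle, with vertices numbered cyclically,

$$\sum_ty_t(x_t-x_{t+1})=\sum_t(y_t-y_1)(x_t-x_{t+1}).$$

This is bounded in modulus by $\frac p2\|\nabla x\|_2\|\nabla y\|_2$, where $\nabla$ denotes cyclic differences. For $y=x$ it equals $\frac12\|\nabla x\|_2^2$. Summing over the cycles and applying the Cauchy–Schwarz inequality proves (4.3).

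For a sequence of face values $v_0,\dots,v_M\in\mathbb R^N$, put

$$v_y^+=v_y+v_{y-1},\qquad R_y(v)=\Omega J(v_y-v_{y-1})+Lv_y^+.$$

Write $v_{\rm in}$ and $v_{\rm out}$ for the values on the inputs and outputs of the stack. Summation by parts gives

$$\sum_{y=1}^M(v_y^+)^TR_y(v)=\|v_{\rm in}\|^2-\|v_{\rm out}\|^2+\sum_{y=1}^M|v_y^+|_L^2. \tag{4.4}$$

By the definition of the Cayley transform, the extension $h$ of given output values, as in the proof of Theorem 3.1, is characterized by $R_y(h)=0$ for all $y$. Take the output values from $(a,b)$. Then (2.4) and (4.4) give

$$S^2:=\mathcal E_W[a,b]=\|a-h_0\|^2+\|b-h_M\|^2+\sum_y|h_y^+|_L^2. \tag{4.5}$$

Now reflect $h$ by setting

$$v_y=h_y-h_{M-y}\quad(y\le M/2),\qquad v_y=0\quad(y\ge M/2).$$

Then $R_y(v)=-2Lh_{M+1-y}^+$ for $y\le M/2$, and $R_y(v)=0$ otherwise. Also $\sum|v_y^+|_L^2\le2S^2$.

Let $f$ be the extension of the output values of $v$, and put $q=v-f$. Since $q_{\rm out}=0$ and $R_y(q)=R_y(v)$, formulas (4.3) and (4.4) yield

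$$\Big(\|q_{\rm in}\|^2+\sum_y|q_y^+|_L^2\Big)^{1/2}\le2(N+1)S.$$

Applying (4.5) to the pair $(v_0,0)$, we obtain

$$\mathcal E_W[v_0,0]^{1/2}=\Big(\|q_{\rm in}\|^2+\sum_y|v_y^+-q_y^+|_L^2\Big)^{1/2}\le(2N+2+\sqrt2)S.$$

Finally, $a-b-v_0=(a-h_0)-(b-h_M)$ has norm at most $\sqrt2S$. Hence $\mathcal E_W[a-b-v_0,0]^{1/2}\le2S$. The triangle inequality gives $\mathcal E_W[a-b,0]^{1/2}\le(2N+6)S\le5NS$. ∎

We can now prove the main theorem.

**Theorem 4.1.** *There is an absolute constant $c$ with the following property. Let $\gamma\ge3\max_iK_{ii}$, let the transition arrays $\widehat P_0,\dots,\widehat P_k$ satisfy (4.1), and suppose that*

$$\eta:=cN^6(k+1)^2\delta\le\tfrac12.$$

*Then there is a positive diagonal matrix $\Theta$ with*

$$|\log\Theta_{ii}|\le(k+1)(N+1)\delta$$

*such that, relative to $\widetilde w=\Theta^{-1}w$:*

*(i) $\widehat P_k\approx_\eta P_k(\Theta K)$;*

*(ii) there is a matrix $X^\sharp\approx_\eta X(\Theta K)$ for which the blocks of $\widehat P_k$ satisfy*

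$$0\le X^\sharp_{il}-(\widehat H_k)_{il}\le\min\Big\{(\widehat F_ke)_i,\ \widetilde w_i^{-1}\sum_{a\le n}\widetilde w_a(\widehat E_k)_{al}\Big\}.$$

*For Algorithm SDA, $\eta=O(N^9(k+1)^2u)$ and $|\log\Theta_{ii}|=O(N^4(k+1)u)$.*

**Proof.** Put $\varepsilon=(N+1)\delta$. We first construct flows $\widehat W_j$ with transition arrays $\widehat P_j$. Let $V_0=W(K,w)$ and $V_j=\mathcal D\widehat W_{j-1}$ for $j\ge1$. In $V_j$, replace the transition array by $\widehat P_j$, keeping the row sums and row $0$. Then rescale the rows by Lemma 2.1(b). This gives a flow $\widehat W_j$ with

$$d(\widehat W_j,V_j)\le\varepsilon. \tag{4.6}$$

Denote its margins by $w^{(j)}$, and put $K^{(j)}=\operatorname{diag}(w_i/w_i^{(j)})K$. Then

$$d(w^{(j)},w)\le(j+1)\varepsilon,\qquad(w^{(j)})^TK^{(j)}=w^TK.$$

For $c$ large, also $\gamma\ge2\max_iK_{ii}^{(j)}$.

We prove by induction on $r\le k$ that

$$\mathcal E_{\widehat W_r}[a-b,0]\le100N^2\,\mathcal E_{\widehat W_r}[a,b]\qquad\text{for all }a,b. \tag{4.7}$$

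Assume that (4.7) holds for all indices less than $r$.

*Step 1: common margins.* Fix $j<r$, and let $x\in\{0,1\}^N$. For $j<p\le r$, the matrix $\widehat W_p-V_p$ has row and column sums $w^{(p)}-w^{(p-1)}$. Lemma 2.3, (4.2) and (4.6) give

$$|(w^{(p)}-w^{(p-1)})^TJx|\le(e^\varepsilon-1)\,\mathcal E_{V_p}[x,0]\le(e^\varepsilon-1)e^{(p-1-j)\varepsilon}\,\mathcal E_{\widehat W_j}[x,0].$$

With $z=w^{(r)}-w^{(j)}$, summation over $p$ yields

$$|z^TJx|\le(e^{k\varepsilon}-1)\,\mathcal E_{\widehat W_j}[x,0].$$

Let $a,b\in\{0,1\}^N$, and apply this bound to the positive and negative parts of $a-b$. By the first expression in (2.4), their two energies sum to at most $\mathcal E_{\widehat W_j}[a-b,0]$. The induction hypothesis therefore gives

$$|z^TJ(a-b)|\le200N^2k\varepsilon\,\mathcal E_{\widehat W_j}[a,b].$$

For $c$ large, $200N^2k\varepsilon\le\frac12$. Lemma 2.3 now provides a flow $\widetilde W_j$ with margins $w^{(r)}$ and

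$$d(\widetilde W_j,\widehat W_j)\le400N^2k\varepsilon. \tag{4.8}$$

Put $\widetilde W_r=\widehat W_r$.

*Step 2: comparison with an exact iteration.* Let $\theta=1200N^3(k+1)\varepsilon$. By (2.2), (4.6), (4.8) and Lemma 2.2,

$$d\big(\widetilde W_0,W(K^{(r)},w^{(r)})\big)\le\theta,\qquad d(\widetilde W_j,\mathcal D\widetilde W_{j-1})\le\theta\quad(1\le j\le r).$$

All these flows have margins $w^{(r)}$. For any $s\ge r$, consider the sequence

$$\mathcal D^sW(K^{(r)},w^{(r)}),\quad\mathcal D^s\widetilde W_0,\quad\mathcal D^{s-1}\widetilde W_1,\quad\dots,\quad\mathcal D^{s-r}\widetilde W_r. \tag{4.9}$$

Two consecutive terms are stacks of equal height, built from flows at distance at most $\theta$. Choose $c$ so that $80N^2(k+1)\theta\le\eta$. By Theorem 3.1, the transition matrices of the first and last terms satisfy $\approx_\eta$, and their energies agree within a factor $e^\eta\le2$.

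Taking $s=r$ and applying Lemma 4.1 to $K^{(r)}$ proves (4.7). The constant $\theta$ does not depend on $r$, so the induction closes.

*Step 3: conclusion.* Take $r=k$ and $\Theta=\operatorname{diag}(w_i/w_i^{(k)})$. The case $s=k$ of (4.9) is (i). Let $X^\sharp$ be the increasing limit of the $H$-blocks of $\mathcal D^{s-k}\widehat P_k$. Letting $s\to\infty$ in (4.9) gives $X^\sharp\approx_\eta X(\Theta K)$.

In a stack of copies of $\widehat W_k$, a path that contributes to $X^\sharp-\widehat H_k$ must cross the bottom layer upwards on its first move and downwards on its last move. The first fact gives the bound $(\widehat F_ke)_i$. The second, applied to the transposed flow, gives the other bound in (ii). ∎

**Remark 4.1.** By (1.4), part (i) is an entrywise relative error bound, and it covers the approximation $\widehat G_k$ to the dual solution as well. Part (ii) adds an a posteriori bound for the truncation error. The backward perturbation $K\mapsto\Theta K$ preserves the zero pattern, the $M$-matrix property and singularity.

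## 5 A balanced SDA algorithm for solving NARE

Theorem 4.1 attributes any serious loss of accuracy to the movement of the margins. If $w$ is known, this movement can be prevented. The following procedure acts on a nonnegative array $Z$ that is close to a flow with margins $w$.

**Procedure Balance.** Find a spanning forest of maximum weight in the graph of $Z$, and keep all entries outside the forest. Removing a forest edge splits its tree into two parts. Let $(\alpha,\beta)$ be the indicator of a part that does not contain the ground. Recompute the entry on that edge from

$$\sum_{i,l=0}^NZ_{il}(\alpha_i-\beta_l)=w^T(\alpha-\beta). \tag{5.1}$$

No other forest edge occurs in (5.1).

**Algorithm Balanced SDA.** Choose $\gamma\ge3\max_iK_{ii}$. Compute $W(K,w)$ by (2.3) and (2.1), and apply Balance. At each later step, compute $\mathcal D$ of the current array, including row $0$, by elimination as in Section 4, and apply Balance again.

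Balance costs $O(N^3)$ operations. It requires at most $2N$ signed sums $w^T(\alpha-\beta)$.

**Theorem 5.1.** *Suppose that the data of $(K,w)$ are given with relative errors $O(N^3u)$. Suppose also that the signed sums $w^T(\alpha-\beta)$ of the exact $w$ are evaluated with relative error at most $u$. There is a constant $c$, independent of $K$, $N$, $k$ and $u$, such that if*

$$\eta:=cN^9(k+1)u\le1,$$

*then the array $\widehat W_k$ computed by Algorithm Balanced SDA satisfies*

$$\Big|\log\frac{(\widehat W_k)_{il}/w_i}{P_k(K)_{il}}\Big|\le\eta\,\big(1+\lambda_{il}(P_k(K))\big)$$

*for every nonzero entry of the square part of $P_k(K)$. Zero entries are computed exactly.*

**Proof.** Suppose that $d(Z,V)\le\theta$, where $V$ is a flow with margins $w$ and $N^2\theta$ is small. Let $Z'$ be the result of Balance in exact arithmetic.

Both $V$ and $Z'$ satisfy all the equations (5.1). Thus $Z'-V$ has zero net flow across every cut defined by a forest edge. Removing leaves one at a time shows that it has zero net flow at every vertex. Hence $Z'$ has margins $w$.

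Fix a forest edge with weight $\zeta$ in $Z$. By maximality of the forest, every other edge that crosses its cut has weight at most $\zeta$. There are at most $(N+1)^2$ such edges. Therefore $Z'$ and $V$ differ on the forest edge by $O(N^2\theta\zeta)$. It follows that $Z'$ is a flow and

$$d(Z',V)=O(N^2\theta).$$

In the evaluation of (5.1), there are $O(N^2)$ terms whose moduli sum to $O(N^2\zeta)$. This includes the right side, because $V$ satisfies (5.1). The rounding error is thus $O(N^4u\zeta)$. The computed array is within $O(N^4u)$ of $Z'$, with a constant that does not depend on $\theta$.

Let $\widetilde W_j$ be the flow $Z'$ at step $j$, so that $d(\widehat W_j,\widetilde W_j)=O(N^4u)$. By Lemma 2.1(a) and the error bound for elimination, the next input to Balance is within $\theta=O(N^5u)$ of $\mathcal D\widetilde W_j$. At step $0$ it is within the same distance of $W(K,w)$. By induction,

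$$d(\widetilde W_0,W(K,w))=O(N^7u),\qquad d(\widetilde W_{j+1},\mathcal D\widetilde W_j)=O(N^7u).$$

All these flows have margins $w$. Apply Theorem 3.1(i) to a sequence like (4.9), and then use (1.4) and $d(\widehat W_k,\widetilde W_k)=O(N^4u)$. ∎

**Remark 5.1.** If $K$ is diagonally dominant by rows and by columns, with both $Ke$ and $e^TK$ given accurately, we may take $w=e$. The signed sums are then integers, and no extra precision is needed. This includes every symmetric $K$ satisfying (1.2).

In general, solve $w^TK=e^T$, or $w^TK=0$ in the singular case, by one GTH elimination with unit roundoff $u'\le u$. The computed vector $w'$ has relative errors $O(N^3u')$ [6, 7]. If its signed sums are formed exactly and then rounded, Theorem 5.1 applies to $(\operatorname{diag}(w_i/w_i')K,\,w')$. The backward error is then $O(N^3u')$ and can be made as small as desired. Apart from the signed sums, all doubling steps remain in working precision.

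## 6 An example

The following example is worked out analytically; we report no numerical experiments.

**Example 6.1.** Let $n=2$, $m=1$, $0<\tau\ll1$, and

$$K(t)=\begin{pmatrix}1+\tau^2&-\tau^2&-1\\0&\tau^2&0\\-t&0&t\end{pmatrix}.$$

This is a nonsingular $M$-matrix, and $K(1)$ satisfies (1.2) with $w=e$. The solution is $X=(x,y)$, where $x$ is the smaller root of

$$x^2-(1+\tau^2+t)x+t=0,\qquad\text{and}\qquad y=\frac{\tau^2x}{\tau^2+t-x}.$$

At $t=1$,

$$x=1-\tau+O(\tau^2),\qquad y=\tau+O(\tau^2),\qquad\frac{\partial\log y}{\partial t}=-\frac1{2\tau}+O(1).$$

The condition number with respect to the triplet representation is therefore at least of order $1/\tau$. Replacing $t=1$ by $t=1+u$ is consistent with (4.1) for $\delta=O(u)$. For $u\ll\tau$ it changes $y$ by a relative amount of order $u/\tau$. Thus $\Theta$ cannot be omitted from Theorem 4.1.

In contrast, the logarithmic factor for $y$ is only about $\log(1/\tau)$. Once $k$ is large enough that the exact iterate is within a factor $2$ of $y$, Theorem 5.1 bounds the relative rounding error of the balanced algorithm in this entry by $O((k+1)u\log(1/\tau))$.

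**Remark 6.1.** The powers of $N$ and the constants above have not been optimized, and they are too large to certify computations of large order in double precision. The theorems do not cover implementations that form the diagonal of $I-G_kH_k$ by subtraction.
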